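\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\out}{\mathrm{out}}

\title{Mean-based algorithms:\\ A superpolynomial lower bound for price competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two firms share the lowest cost in a Bertrand market, mean-based learning drives prices to the competitive level. The same holds for two highest-value bidders in a first-price auction. With $k$ available prices, the known proofs need $k^{O(k)}$ rounds, and the true speed has been open.

We show that no polynomial guarantee exists. In the standard model with three firms, a uniform price grid and equal splitting of ties, mean-based algorithms can keep the market price above a fifth of the limit price for $\exp(\Omega(\sqrt{k}))$ rounds. This holds for every smooth demand curve and for rates as small as $\gamma_t=O(k/t)$. It also holds for mean-based algorithms that have no regret and use only bandit feedback. The proof constructs an Edgeworth cycle of exact best responses that reproduces itself at a larger scale.

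The slowdown needs asymmetric play. If the two low-cost firms use the same mixed strategy in every round, polynomially many rounds suffice.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A mean-based algorithm rarely plays an action whose average past reward trails the best one by more than a vanishing rate $\gamma_t$. This property alone forces competing sellers to reach competitive prices in the limit, and it has become a central theoretical argument against algorithmic collusion. We study how long the limit takes to arrive.

\subsection{Why does the speed of convergence matter?}

\begin{description}
\item[Algorithmic collusion.] \citet{dob} prove that mean-based algorithms converge to correlated rationalizable actions, which are competitive in their Bertrand models. Consumers benefit only if this happens within the lifetime of the market.

\item[An open rate.] \citet{deng} prove convergence to Nash equilibrium in first-price auctions in which at least two bidders share the highest value. Their argument removes one bid at a time and multiplies the horizon at each step. They leave the actual rate open.

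\item[The role of $\gamma_t$.] \citet{dk} bound $\gamma_t$ from below under bandit feedback. Their motivation is that the rates of the individual learners appear to govern convergence in the game. One would like to know how far this connection goes.
\end{description}

This leads to three questions.
\begin{enumerate}\itshape
\item Do mean-based sellers reach competitive prices in time polynomial in the number of prices?
\item Does a smaller rate $\gamma_t$, or an additional no-regret guarantee, ensure this?
\item Which assumptions do ensure it?
\end{enumerate}

\subsection{Contributions of this paper}

Consider $k$ prices, two firms with cost $0$, and a third firm with cost $h$, all measured in ticks. The competitive price is one or two ticks. The limit price, at which the two low-cost firms could jointly shut out the third, is $h$.

\begin{enumerate}
\item Our main result (\cref{thm:main}) gives mean-based algorithms that keep the market price at or above $h/5$ for $\exp(\Omega(\min\{h,k/h\}))$ rounds. For $h\approx\sqrt k$ this is $\exp(\Omega(\sqrt k))$. To our knowledge it is the first superpolynomial lower bound for mean-based learning in a Bertrand market or first-price auction in which convergence is guaranteed.
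\item The bound holds for every rate $\gamma_t\ge Ck/t$. Asymptotically this is far below anything attainable with bandit feedback, so improving $\gamma_t$ cannot repair the guarantee.
\item The bound extends to mean-based no-regret algorithms, including ones with bandit feedback (\cref{thm:regret}).
\item If the two low-cost firms always use the same mixed strategy, the dependence on $k$ is polynomial (\cref{prop:upper}).
\end{enumerate}

These lower bounds concern what the mean-based and no-regret properties can guarantee. The slow algorithms are constructed for the purpose, and we do not claim that Exp3 or Hedge is slow. The construction also needs the third firm, although that firm makes no sale along the slow path.

\subsection{Related work}

\subsubsection{Convergence of mean-based algorithms}

The class is due to \citet{braverman}. Besides the convergence theorems above, \citet{arun} show that mean-based Bertrand duopolists with horizon $T$ become competitive after $O(k^{3k}\sqrt{T\log k})$ rounds. \citet{kn} characterize the possible limits in auctions, and \citet{nz} rule out collusion for domination-avoiding agents. For the different class of no-swap-regret algorithms, \citet{is} obtain revenue guarantees in first-price auctions with polynomial dependence on $k$.

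\subsubsection{High prices and slow learning}

No-regret learning alone can sustain high prices forever, because Bertrand games have coarse correlated equilibria with high profits \citep{np,maiti}. The convergence theorems exclude these outcomes for mean-based learners. \citet{wxy} prove exponential lower bounds for dual averaging in a specially designed dominance-solvable game. Exponential lower bounds for fictitious play are known in zero-sum games with adversarial tie-breaking \citep{dp} and in designed potential games \citep{panageas}. In our problem the payoffs are fixed by the economic model.

We borrow several ideas. Undercutting followed by a return to a high price is an Edgeworth cycle \citep{mt}. Best-response cycles of geometrically growing length go back to \citet{shapley}. Example~7 of \citet{deng} uses bidders who never win to shape the counterfactual rewards of the winner. Following a script while keeping a no-regret algorithm in reserve is a standard device \citep[see, e.g.,][]{mp}.

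\section{Preliminaries}

\subsection{Setting and notation}

Fix a nonincreasing, twice continuously differentiable demand curve $D:[0,1]\to[0,1]$ with $D(0)>0$. Firm $i$ has an integer cost $c_i$ and posts a price in $\{c_i+1,\dots,k\}$. The costs are $c_1=c_2=0$ and $c_3=h\ge1$. The lowest posted price is the \emph{market price}. If $n_{\min}$ firms post the market price $a$, each such firm $i$ earns
\[
\frac{a-c_i}{k}\cdot\frac{D(a/k)}{n_{\min}},
\]
and the others earn nothing. We write $\pi_a=(a/k)D(a/k)$.

For $D(p)=1-p$ this is the all-or-nothing demand of \citet{dob}. For $D\equiv1$ it is the first-price auction of \citet{deng}, with values $k,k,k-h$ and bids $k-a$.

For a given firm, $a_t$ is its price in round $t$, and $x_t(a)\in[0,1]$ is the reward that price $a$ would have earned. Let $\sigma_t(a)=\sum_{s\le t}x_s(a)$. An algorithm has \emph{no regret} if $\max_a\E[\sigma_T(a)-\sum_{t\le T}x_t(a_t)]\le o(T)$ in every environment. Constants $c,C>0$, and those hidden in asymptotic notation, depend only on $D$. We assume $k\ge C$ throughout.

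\subsection{Definition of mean-based algorithms}

\begin{definition}
Let $\gamma_t$ decrease to zero. Action $a$ is \emph{dominated} after round $t$ if $\max_{a'}\sigma_t(a')-\sigma_t(a)>\gamma_t t$. An algorithm is \emph{$\gamma_t$-mean-based} if, in every environment and for all $a$ and $t\ge1$,
\[
\mathbb P(a\text{ is dominated after round }t\text{ and }a_{t+1}=a)\le\gamma_t .
\]
\end{definition}

Environments may adapt to past play. For a fixed reward sequence this is the definition in \citet{dk}. Our full-feedback algorithms satisfy the bound even conditionally on the history, as \citet{deng} require.

\section{Upper bounds}

We begin with what the mean-based property does guarantee. Put $\Gamma_T=1+\sum_{t\le T}\gamma_t$.

\begin{proposition}\label{prop:upper}
Let firms 1 and 2 be $\gamma_t$-mean-based, and let firm 3 behave arbitrarily. Let $N_T$ count the rounds $t\le T$ in which firm 1 or firm 2 posts a price above $2$.
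\begin{enumerate}
\item We have $\E N_T\le (Ck)^k\,\Gamma_T$.
\item If firms 1 and 2 use the same mixed strategy after every history, then
\[
\E N_T\le Ck^3\bigl(\Gamma_T+\sqrt{T\ln(kT)}\bigr).
\]
\end{enumerate}
\end{proposition}

The proof is in \cref{app:upper}. Part 1 is the known elimination argument, restated for our definition. Suppose that $\gamma_t\le k^{O(1)}t^{-\alpha}$ for a fixed $\alpha>0$. Then most rounds are competitive after $\exp(O(k\log k))$ rounds in general, and after polynomially many rounds under symmetric play.

\section{Lower bound}

Without symmetry, the polynomial bound fails.

\begin{theorem}\label{thm:main}
There are $c,C>0$ such that the following holds whenever $C\le h\le ck$. For every rate with $\gamma_t\ge Ck/t$, the three firms have deterministic $\gamma_t$-mean-based algorithms with full feedback under which the market price is at least $h/5$ in every round
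\[
t\le T^*:=\exp\bigl(c\min\{h,k/h\}\bigr).
\]
\end{theorem}

Choosing $h=\lceil\sqrt k\rceil$, or $h$ of order $k/\ln T$, gives two consequences.

\begin{corollary}
Convergence to competitive prices can take $\exp(\Omega(\sqrt k))$ rounds. Moreover, for each horizon $3\le T\le\exp(c\sqrt k)$ there is a cost $h$ for which the normalized market price $a/k$ can stay at $\Omega(1/\ln T)$ in all $T$ rounds.
\end{corollary}

The idea is as follows. The low-cost firms undercut each other from $h$ down to about $h/5$, and then start again. Each cycle multiplies the elapsed time by a constant. A firm that has been undercut spends part of its time at a very high price, which allows the third firm to make $h$ attractive again for the rival.

Iterated dominance does operate, and it steadily uses up these very high prices. However, a phase in which only one firm's best cumulative reward grows uses up only $O(1)$ of them. Phases in which both grow are far more expensive, because they need ties at the very high price. The main difficulty is to descend through $\Theta(h)$ prices without such phases. We achieve this by giving alternate prices to the two firms and exchanging the assignment after every cycle.

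The proof has five steps.
\begin{description}
\item[\cref{sec:reduced}:] We replace the very high prices by an option to stay out.
\item[\cref{sec:cycle}:] We define one cycle, with four free parameters.
\item[\cref{sec:close}:] We choose the parameters so that the cycle reproduces its initial state at a larger scale.
\item[\cref{sec:verify}:] We check that every posted price is a best response.
\item[\cref{sec:lift}:] We implement the option to stay out and return to discrete rounds.
\end{description}

\subsection{A reduced game}\label{sec:reduced}

Throughout the proof, $o(1)$ and $\sim$ refer to the limit $h\to\infty$, $h/k\to0$, uniformly over the prices involved. Let $R>1$ solve
\begin{equation}\label{eq:R}
R\ln R=2(R-1),\qquad\text{so that}\qquad R=4.9215\ldots,\quad \ln R=1.5936\ldots
\end{equation}
Put $w_y=\pi_h/\pi_y$, $\nu_y=(w_{y-1}-w_{y+1})/2$ and $\nu=\nu_h$. Since $D$ is $C^2$ and $D(0)>0$, for $h/6\le y\le h+1$ we have
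\begin{equation}\label{eq:w}
w_y\sim\frac hy,\qquad w_{y-1}-w_y\sim\nu_y\sim\frac{w_y^2}{h},\qquad w_{y-1}-2w_y+w_{y+1}\sim\frac{2\nu_y^2}{w_y}.
\end{equation}
Let $r<h$ be the largest integer with $h-r$ even and $w_r\ge R$. Then $w_r\sim R$ and $r>h/5$.

The reduced game has two firms, $A$ and $B$. Each posts a price in $\{r,\dots,h\}$ or stays \emph{out}. Rounds carry real weights. A \emph{state} consists of the total weight $t$ and, for each firm $f$, the weight $b_f(y)$ with which its rival has posted $y$. In units of $\pi_h$, the cumulative reward of a price $1\le y\le h$ is
\[
\sigma_f(y)=\frac{Q_f(y)}{w_y},\qquad Q_f(y)=t-\sum_{y'<y}b_f(y')-\frac{b_f(y)}2 .
\]
A \emph{best response} is a maximizer of $\sigma_f$. A \emph{phase} adds finitely many profiles, with given weights, at proportional speeds. Rewards change linearly during a phase, so a price that is a best response at both ends is a best response throughout.

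We will specify a candidate $M_f$ for the \emph{value} $\max_y\sigma_f(y)$. The \emph{gap} of price $y$ is $G_f(y)=M_fw_y-Q_f(y)$. It satisfies
\begin{equation}\label{eq:step}
G_f(y-1)-G_f(y)=M_f(w_{y-1}-w_y)-\frac{b_f(y-1)+b_f(y)}2 .
\end{equation}
We need all gaps to be nonnegative and those of posted prices to be zero.

\subsection{The price cycle}\label{sec:cycle}

The parameters are $\lambda\in[1.01,1.02]$, $u\in[8,10]$, and real numbers $t_0,\delta$. Firm $A$ \emph{owns} the prices $h,h-2,\dots,r$, and firm $B$ owns those in between. Define
\[
\mu(z)=99+\ln z,\qquad
m_y=\frac{2\lambda}{\lambda+1}\,\mu(w_y)\,\nu_y+(-1)^{h-y}\frac{\delta}{h},\qquad
U=\bigl(u+5(w_r-1)+0.2\bigr)\nu .
\]

\paragraph{Initial state.} The total weight is $t_0$. Each $y\in\{r,\dots,h\}$ has been posted with weight $m_y/\lambda$ by its owner and with weight $m_y$ by the other firm. There is one exception: $B$ has posted $r$ with weight $m_r-U$.

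\paragraph{Opening phases.} Three phases lift the price from $r$ to $h$. The table gives the weight of each profile (action of $A$, action of $B$) in units of $\nu$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Phase & $(r,\out)$ & $(\out,r)$ & $(r,r)$ & $(h,\out)$\\
\midrule
I & $1.3$ & $u$ & $0$ & $0$\\
II & $0$ & $5(w_r-1)-17.5$ & $17.5$ & $2.5$\\
III & $0$ & $0.2$ & $0$ & $0.6$\\
\bottomrule
\end{tabular}
\end{center}
Afterwards $B$ has posted $r$ with weight $m_r$, and $A$ has posted it with weight $m_r/\lambda+18.8\nu$. Firm $A$ has also added $\tau_h:=3.1\nu$ at $h$. We impose
\begin{align}
\sigma_A(h)&=\sigma_A(r)\quad\text{after phase I},\tag{E1}\\
\sigma_B(h-1)&=\sigma_B(r)\quad\text{after phase III}.\tag{E2}
\end{align}
Phase II adds exactly $2.5\nu$ to both $\sigma_A(h)$ and $\sigma_A(r)$, so it preserves their equality. We set $M_B=\sigma_B(r)$ in all three phases. We set $M_A=\sigma_A(r)$ in phases I and II, and $M_A=\sigma_A(h)$ in phase III.

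\paragraph{Turns.} Next come the turns $j=h-1,h-2,\dots,r$. In turn $j$ the owner of $j$, called the \emph{mover}, posts $j$ with weight $\tau_j$. The \emph{waiting} firm posts $j+1$ with weight $\rho_j$ and is out with weight $\tau_j-\rho_j$. We set $M_f=\sigma_f(j)$ for the mover and $M_f=\sigma_f(j+1)$ for the waiting firm. The latter is constant during the turn.

Let $V_h=M_A$ and $V_{h+1}=M_B$ after phase III, and define recursively
\begin{align}
\tau_j&=2\nu_jV_{j+1}-\frac{m_j}{\lambda}-\frac{m_{j-1}+m_{j+1}}2\qquad(r<j<h),\label{eq:tau}\\
\tau_r&=2(w_r-w_{r+1})V_{r+1}-m_{r+1}-\frac{m_r}{\lambda}-18.8\nu,\label{eq:taur}\\
V_j&=V_{j+2}+\frac{\tau_j}{w_j},\qquad
\rho_j=\Bigl(\lambda-\frac1\lambda\Bigr)m_{j+1}-\tau_{j+1}\qquad(r\le j<h).\label{eq:V}
\end{align}
Thus $V_j$ is the mover's $M_f$ after turn $j$. By \eqref{eq:step}, turn $j>r$ ends exactly when the waiting firm's gap at $j-1$ reaches zero. Turn $r$ ends when $G_B(r)=0$. Hence $M_f$ is continuous across phases, and every posted price has gap zero.

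The choice of $\rho_j$ brings the owner's weight at each $y>r$ to $\lambda m_y$, while the other firm's weight stays at $m_y$. We finally impose
\begin{align}
m_r/\lambda+18.8\nu+\tau_r&=\lambda(m_r-U),\tag{E3}\\
\text{final total weight}&=\lambda t_0.\tag{E4}
\end{align}
Then \emph{the final state is $\lambda$ times the initial state, with $A$ and $B$ exchanged.}

\subsection{Closing the cycle}\label{sec:close}

Put $\lambda^*=1+(\ln R)/100=1.015936\ldots$ and $d(z)=(\lambda^*-1)\mu(z)$. On $[1,R]$, the function $d$ increases from $1.5776\ldots$ to $1.6030\ldots$

\begin{lemma}\label{lem:close}
For large $h$ and small $h/k$, equations (E1)--(E4) have a solution with $\lambda=\lambda^*+o(1)$, $u=8.949\ldots+o(1)$, $t_0=100R+o(1)$ and $\delta=o(1)$. It satisfies
\begin{equation}\label{eq:asym}
V_j=100+\ln w_j+o(1),\qquad \tau_j\sim2\nu_j\quad(r<j<h).
\end{equation}
All weights are nonnegative, and every phase has total weight $O(1/h)$. Both firms in an opening phase, and the waiting firm in a turn, are out with weight $\Omega(1/h)$.
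\end{lemma}

\begin{proof}
First fix $\lambda$ and $u$. By \eqref{eq:R}, $\int_1^R\mu=100(R-1)$. Put $\kappa=(1-1/\lambda)(1-1/R)/2>0$. The weights initially posted by $B$ and by $A$ are Riemann sums, with limits $100(R-1)+\kappa\delta$ and $100(R-1)-\kappa\delta$ respectively. So (E1) and (E2) are affine equations in $(t_0,\delta)$ whose coefficients converge to those of
\[
(1-1/R)\,t_0\mp\kappa\delta=100(R-1).
\]
This system is nonsingular. Hence (E1) and (E2) have a unique solution, continuous in $(\lambda,u)$, with $t_0=100R+o(1)$ and $\delta=o(1)$ uniformly. In particular $V_h$ and $V_{h+1}$ are $100+o(1)$.

Let $e_j=V_j-100-\ln w_j$. Equation \eqref{eq:tau} gives $\tau_j=2\nu_j(1+e_{j+1}+o(1))$. Since $\ln w_j-\ln w_{j+2}\sim2\nu_j/w_j$, equation \eqref{eq:V} gives
\[
|e_j|\le|e_{j+2}|+O(1/h)\bigl(|e_{j+1}|+o(1)\bigr)\qquad(r<j<h).
\]
There are fewer than $h$ steps, so $e_j=o(1)$. As $\tau_r=O(1/h)$, this proves \eqref{eq:asym}.

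The final total weight is $100R+2(R-1)+o(1)$, which is $\lambda^*t_0+o(1)$ by \eqref{eq:R}. Substituting \eqref{eq:taur} into (E3) gives $\lambda U=2\nu_r((\lambda-1)\mu(R)-1+o(1))$. Since $\nu_r\sim R^2\nu$, the two remaining equations read
\[
\lambda=\lambda^*+o(1),\qquad u=\bar u(\lambda)+o(1),\qquad
\bar u(\lambda):=\frac{2R^2\bigl((\lambda-1)\mu(R)-1\bigr)}{\lambda}-5(R-1)-0.2 .
\]
The error terms are continuous in $(\lambda,u)$ and uniformly small, and $\bar u(\lambda^*)=8.949\ldots$ Let $L$ be a Lipschitz constant of $\bar u$. For each small $\varepsilon>0$, the right-hand sides eventually map the box $|\lambda-\lambda^*|\le\varepsilon$, $|u-\bar u(\lambda^*)|\le(L+1)\varepsilon$ into itself. Brouwer's theorem gives the solution.

It remains to check the weights in the turns. For $r<j<h-1$ we have $\rho_j\sim2\nu_j(d(w_j)-1)$, which lies between $0.57\tau_j$ and $0.61\tau_j$. At the two ends,
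\[
\frac{\rho_{h-1}}{\nu}\to2d(1)-3.1=0.055\ldots,\qquad
\frac{\rho_r}{\nu}\to2R^2(d(R)-1)=29.21\ldots,\qquad
\frac{\tau_r}{\nu}\to2R^2-18.8=29.64\ldots
\]
So $\rho_j>0$ and $\tau_j-\rho_j=\Omega(1/h)$ in every turn.
\end{proof}

\subsection{Verification of the best responses}\label{sec:verify}

\begin{lemma}\label{lem:gaps}
In the cycle of \cref{lem:close}, $G_f(y)\ge0$ at all times, for both firms and all $1\le y\le h$.
\end{lemma}

\begin{proof}
It suffices to check the end of each phase. The initial state is covered because it is a rescaled copy of the final one. Let $z=1$ in the opening phases and $z=w_j$ in turn $j$. Then $M_f=\mu(z)+1+o(1)$ for both firms.

\paragraph{Prices below $r$.} These all have $Q_f(y)=t$, so $r-1$ is the best of them. Since $b_f(r)\le\lambda m_r<110\nu_r$, equation \eqref{eq:step} gives $G_f(r-1)>G_f(r)$.

\paragraph{Matching the mover's price.} After turn $j>r$, the waiting firm has gap zero at $j-1$ and $j+1$. Subtracting two instances of \eqref{eq:step} gives
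\[
G_f(j)=\frac{m_{j-1}-m_{j+1}}4-\frac{M_f}2\,(w_{j-1}-2w_j+w_{j+1}).
\]
The terms in $\delta$ cancel exactly. By \eqref{eq:w}, $\nu_{j-1}-\nu_{j+1}\sim4\nu_j^2/z$ and $\mu(w_{j-1})-\mu(w_{j+1})\sim2\nu_j/z$. Therefore
\[
G_f(j)=\frac{\nu_j^2}{z}\Bigl(\frac{\lambda(2\mu(z)+1)}{\lambda+1}-\mu(z)-1+o(1)\Bigr)
=\frac{\nu_j^2}{z}\cdot\frac{d(z)-1+o(1)}{\lambda+1}>0 .
\]
This is the inequality that keeps ties out of the descent.

\paragraph{Reduction to the extreme prices.} After a turn, the remaining prices of a firm form two runs. One leads down to $r$ and the other up to $h$, and each starts at a price with gap zero. After an opening phase we use one run, from $h-1$ down to $r$.

On a downward run the rival has its initial weights, and on an upward run it has its final weights. By \eqref{eq:step}, each step along a run changes the gap by $\nu_y(\varphi(w_y)+o(1))$, where
\[
\varphi(w)=\mu(z)+1-\mu(w)\quad\text{(downward)},\qquad
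\varphi(w)=\lambda^*\mu(w)-\mu(z)-1\quad\text{(upward)}.
\]
In both cases $\varphi$ starts above $1/2$ and strictly decreases along the run.

Only the step from $r+1$ down to $r$ is exceptional. For $B$ it is smaller by at most $9.4\nu<0.4\nu_r$. For $A$, after phases I and II, it is larger by at most $10\nu$. It then remains negative, since $\varphi(R)\nu_r<-14\nu$ for $z=1$.

We claim that the gap is nonnegative on a run if it is nonnegative at both ends. Fix a small $\varepsilon>0$. The gap rises while $\varphi>\varepsilon$. If the run continues, the gap has by then reached a positive constant independent of $\varepsilon$, of which it loses only $O(\varepsilon)$ while $|\varphi|\le\varepsilon$. After that it falls until the run ends. This proves the claim.

\paragraph{The opening phases.} Suppose that $M_f=\sigma_f(r)$ and $y\in\{h-1,h\}$. Up to $o(1)$, a unit of weight changes $G_f(y)$ by $1/(2R)$ if the rival posts $r$, and by $1/R-1$ if the rival is above $y$ or out. Also, \eqref{eq:step} gives $G_f(h-1)-G_f(h)=(1-s/2+o(1))\nu$, where $s\nu$ is the weight that the rival has added at $h$. Phase III raises $G_A(r)$ by $(0.6(w_r-1)-0.1)\nu$. Working from (E1) and (E2), we obtain the following limits in units of $\nu$. Zeros are exact and the other entries are rounded.
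\begin{center}
\begin{tabular}{lcccccc}
\toprule
& $G_A(h)$ & $G_A(h-1)$ & $G_A(r)$ & $G_B(h)$ & $G_B(h-1)$ & $G_B(r)$\\
\midrule
initially & $0.13$ & $1.13$ & $0$ & $8.53$ & $9.53$ & $0$\\
after I & $0$ & $1$ & $0$ & $1.53$ & $2.53$ & $0$\\
after II & $0$ & $1$ & $0$ & $0.89$ & $0.64$ & $0$\\
after III & $0$ & $1$ & $2.25$ & $0.55$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
This settles the opening phases. It remains to check the prices $r$ and $h$ after each turn. Fix a small constant $\eta>0$.

\paragraph{Price $r$.} Summing along the downward run gives $G_f(r)=K(z)+o(1)$, where
\[
K(z)=\int_z^R\bigl(\mu(z)+1-\mu(w)\bigr)\,dw,\qquad K'(z)=\frac Rz-2,\qquad K(1)=K(R)=0 .
\]
The function $K$ is strictly concave, so the gap is positive for $1+\eta\le z\le R-\eta$. For $z>R-\eta$, every step of the downward run is positive. For $z<1+\eta$, a firm's own turn raises $G_f(r)$ by $\tau_j(w_r/w_j-1)>7\nu$, and its rival's turn lowers it by $\tau_j<2.1\nu$. Firm $B$ moves first, and $A$ starts with a gap above $2.2\nu$. So both gaps stay nonnegative.

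\paragraph{Price $h$.} Summing along the upward run gives $G_f(h)=H(z)+o(1)$, where
\[
H(z)=\int_1^z\bigl(\lambda^*\mu(w)-\mu(z)-1\bigr)\,dw,\qquad H'(z)=d(z)-2+\frac1z,\qquad H(1)=H(R)=0 .
\]
Since $H''(z)=(\lambda^*-1)/z-1/z^2<0$ on $[1,R]$, the gap is positive for $1+\eta\le z\le R-\eta$. For $z<1+\eta$, every step of the upward run is positive.

For $z>R-\eta$ we argue backwards from the final state. By the first row of the table, with roles exchanged, the cycle ends with $G_A(h)>8.5\nu$ and $G_B(h)>0$. The gap $G_f(h)$ does not change while $f$ waits. In its own turn $j$ it changes by $\tau_j/w_j-(\tau_j-\rho_j)$. For $j=r$, where $A$ moves, this is less than $6.1\nu$, so both gaps are positive before the last turn. For $j>r$ it equals $2\nu_j(H'(z)+o(1))$, which is negative because $H'(R)<-0.19$. So the earlier gaps in this range are at least as large.
\end{proof}

Best responses are unaffected by rescaling. The cycle can therefore be repeated indefinitely, with the roles exchanged and all weights multiplied by $\lambda$ each time.

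\subsection{Return to the Bertrand market}\label{sec:lift}

\begin{proposition}\label{prop:path}
For $C\le h\le ck$ there is a sequence of at least $T^*$ price profiles in which the market price always lies in $[h/5,h]$ and every firm's prices satisfy $\sigma_t(a_{t+1})\ge\max_a\sigma_t(a)-Ck$.
\end{proposition}

\begin{proof}
Firms 1 and 2 play the repeated cycle. They are never out together, so the market price lies in $[r,h]$. Every price of firm 3 therefore has reward zero in every round, and firm 3 may post whatever we like. By default it posts $h+1$. We must replace ``out'' by a best response above $h$, and keep the rewards of all prices above $h$ at most $M_f$.

For $y>h$, let $b_f(y)$ be the weight of rounds in which the lowest price of the other two firms is $y$. Those two firms will never tie. So the formula for $Q_f$ remains valid for all prices, and nothing changes at prices up to $h$. Let $W_f=\sum_{y>h+1}b_f(y)$.

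Choose a constant $\beta\in(0,1/4)$ such that $pD(p)$ has derivative at least $D(0)/2$ on $[0,4\beta]$. For $\beta k\le y\le3\beta k$, the differences $\Delta_y=w_{y-1}-w_y$ satisfy
\[
w_y=O(h/k),\qquad\Delta_y=\Theta(h/k^2),\qquad\Delta_{y+1}/\Delta_y=1+O(1/k).
\]
For $P$ in this range, call $f$ \emph{anchored at $P$} if
\[
b_f(y)=0\ \text{ for }h+1<y\le P,\qquad\sigma_f(P)=M_f,\qquad\sigma_f(y)\le M_f\ \text{ for }y>P .
\]
In that case $M_f$ is the maximum over all $k$ prices. Indeed, prices strictly between $h+1$ and $P$ earn less than $P$, and $Q_f(h+1)\le(W_f+Q_f(h))/2\le M_f(w_P+1)/2<M_fw_{h+1}$.

Initially we anchor both firms at $P=\lfloor2\beta k\rfloor$. To do so, we place weight $M_fw_P$ of the rival's time out at $P+1$, and the rest at $h+1$.

\paragraph{Moving an anchor.} Suppose that at the end of a phase
\begin{equation}\label{eq:move}
b_f(y)=0\ \text{ for }h+1<y<P,\qquad \sigma_f(y)\le M_f\ \text{ for }y\ge P,\qquad W_f\le M_f(w_P+\Delta_P/2).
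\end{equation}
Among the rounds of this phase in which the rival is out, let firm 3 post $P-2$ instead of $h+1$ with weight $M_fw_{P-3}-W_f>0$. In every application, the rival's price will exceed $P-2$. Then $Q_f(P-3)=M_fw_{P-3}$, and the rewards at prices $y\ge P-1$ are unchanged. Moreover $Q_f(P-1)\le M_fw_{P-1}$, and
\[
Q_f(P-2)\le\frac{M_f}2\Bigl(w_P+\frac{\Delta_P}2+w_{P-3}\Bigr)=M_f\Bigl(w_P+\bigl(\tfrac74+o(1)\bigr)\Delta_P\Bigr)\le M_fw_{P-2}.
\]
So $f$ is now anchored at $P-3$. The rounds used for the two firms are disjoint.

\paragraph{Opening phases.} Split each opening phase into $N=\lceil C_1k/h\rceil$ equal pieces, where $C_1$ is a large constant. In one piece, $M_f$ grows by some $g=O(M_f/(C_1k))$. Suppose that both firms start the piece anchored at $P$. A firm that is out posts $P$. While the rival of $f$ is out, firm 3 posts $k$ with weight $2gw_P$. This raises $\sigma_f(P)$ by exactly $g$, so $P$ keeps pace with $M_f$.

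At the end of the piece $W_f=M_fw_P+gw_P$, so \eqref{eq:move} holds for large $C_1$. We move both anchors to $P-3$. Altogether firm 3 deviates from $h+1$ with weight $O(M_fh/k^2)$. By \cref{lem:close}, the rival is out with weight $\Omega(M_f/(hN))=\Omega(M_f/k)$. This suffices when $h/k$ is small.

\paragraph{Turns.} Suppose that both firms are anchored at $P$ when the $n=h-r$ turns begin, and put $P_i=P-3i$. In the $i$-th turn, the waiting firm posts $P_{i-1}$ when it is out. The mover was last anchored at or above $P_{i-1}$ and its value has grown, so it satisfies \eqref{eq:move} at $P_{i-1}$. We move its anchor to $P_i$. This price remains a best response while it waits in the next turn.

In turn $n-1$ we move the anchor twice, to $P_{n-1}$ and then to $P_n$. The second move leaves $P_{n-1}$ a best response. After turn $n$, both firms are therefore anchored at $P_n$, ready for the next cycle.

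In a turn, $M_f$ grows by $O(M_f/h)$. So firm 3 deviates with weight $O(M_f/h)\cdot O(h/k)+O(M_fh/k^2)=O(M_f/k)$. The waiting firm is out with weight $\Omega(M_f/h)$, which again suffices.

\paragraph{Counting and rounding.} One cycle lowers the anchor by $9N+3n=O(k/h+h)$. So we can run $\Omega(\min\{h,k/h\})$ cycles before the anchor reaches $\beta k$. Each multiplies the total weight by $\lambda\ge1.01$. In total there are at most $k$ pieces and turns, each with a bounded number of profiles.

Multiply all weights by $k$ and discard the initial state. Play a profile for one round whenever its accumulated weight within the current piece or turn reaches a positive integer. At every moment, the discrete history differs from the weighted one by total weight $O(k)$. Exact best responses to the weighted history are thus within $O(k)$ of the best cumulative reward. The number of rounds is at least $T^*$ for suitable $c$ and $C$.
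\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
Each firm posts its next price from \cref{prop:path}, provided that the sequence has not ended and this price is undominated. Otherwise it posts a price with the largest cumulative reward. This rule never plays a dominated action in any environment. Since $\gamma_tt\ge Ck$, three such firms follow the whole sequence.
\end{proof}

\section{Regret and bandit feedback}

Mean-based algorithms can have linear regret \citep{dk}, so one might hope that a no-regret requirement excludes the cycle. It does not. We chose phase II so that it earns enough to cover the losses of the other opening phases.

\begin{lemma}\label{lem:regret}
After enlarging $C$, the sequence of \cref{prop:path} satisfies $\max_a\sigma_t(a)-\sum_{s\le t}x_s(a_s)\le Ck$ for every firm and every $t$.
\end{lemma}

\begin{proof}
Firm 3 has regret zero. For the other firms, it suffices to bound the regret from above by a constant in the weighted cycles, before scaling by $k$ and rounding. In a turn, each firm earns exactly the increase of $M_f$. In units of $\nu/w_r$, the opening phases change the regret by
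\[
\frac{u+5(w_r-1)-17.5}{2}-2.5(w_r-1)<-4.27\quad\text{for }A,\qquad
\frac{1.3}2+2.5+0.6=3.75\quad\text{for }B .
\]
Group a firm's cycles into pairs in which it is first $A$ and then $B$. A pair at scale $s$ changes its regret by at most $(-4.27+3.75\lambda)s<-0.4s$. Within the pair, the regret never rises by more than $9s$. During the pair that follows $i$ complete pairs, the regret is therefore at most a constant plus a bounded positive multiple of
\[
9\lambda^{2i}-0.4\,\frac{\lambda^{2i}-1}{\lambda^2-1}.
\]
This is bounded above because $0.4/(\lambda^2-1)>12$.
\end{proof}

\begin{theorem}\label{thm:regret}
Let $C\le h\le ck$.
\begin{enumerate}
\item With full feedback and $\gamma_t\ge\max\{Ck/t,\ \ln(t+2)/\sqrt t\}$, there are $\gamma_t$-mean-based no-regret algorithms under which the market price is at least $h/5$ in every round $t\le T^*$.
\item With bandit feedback, there are no-regret algorithms that are mean-based with rate $\gamma_t=O\bigl(kt^{-1/4}\sqrt{\ln(kt)}\bigr)$ and under which, in each round $t\le T^*$, the market price is at least $h/5$ with probability at least $1-3t^{-1/4}-1/k$.
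\end{enumerate}
\end{theorem}

The algorithms follow the sequence while it passes two tests on their own rewards, and otherwise switch to exponential weights. The proof is in \cref{app:bandit}. The bandit rate agrees, up to a logarithmic factor, with that of the algorithms of \citet{dk}.

\section{Conclusion}

Mean-based sellers become competitive in the limit, but this can take a superpolynomial number of rounds. In our three-firm market, the worst case over costs and algorithms lies between $\exp(\Omega(\sqrt k))$ and $\exp(O(k\log k))$ for the polynomial rates considered here. Neither a rate of order $k/t$ nor the no-regret property gives a polynomial bound. A guarantee against high prices over realistic horizons must use more information about the algorithms, such as the symmetry in \cref{prop:upper}.

We have not determined the exact exponent. We also leave open whether the slowdown occurs in a duopoly, and whether independently randomizing copies of Exp3 converge in polynomial time.

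\appendix
\section{Additional proofs}

\subsection{Upper bounds}\label{app:upper}

\begin{proof}[Proof of \cref{prop:upper}]
Let $P\ge3$ and $\kappa=P/(P-1)\le3/2$. Since $D$ is nonincreasing, $\pi_P\le\kappa\pi_{P-1}$. The rewards of a low-cost firm thus satisfy
\begin{equation}\label{eq:undercut}
\kappa x_t(P-1)\ge x_t(P)\ \text{ always},\qquad
\kappa x_t(P-1)\ge2x_t(P)\ \text{ if the other low-cost firm posts at most }P .
\end{equation}
Also $x_t(1)\ge\pi_1/2=\Omega(1/k)$, and $\gamma_tt\le\Gamma_T$ for $t\le T$.

\emph{Part 1.} Let $Y$ count the rounds in which firm 1 or 2 posts a dominated price, so $\E Y\le2k\Gamma_T$. Let $t_P\le T$ be the last round in which one of them posts an undominated price of at least $P$, or $0$ if there is none. If $t_P>t_{P+1}$, some firm posts the undominated price $P$ in round $t_P$. For this firm, consider
\[
\tfrac34x_t(P-1)+\tfrac14x_t(1)-x_t(P).
\]
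By \eqref{eq:undercut}, this is at least $\pi_1/8$ in all but at most $t_{P+1}+Y$ rounds, and it is always at least $-1$. Its sum over $t<t_P$ is at most $\Gamma_T$. Hence $t_P\le O(k)(t_{P+1}+Y+\Gamma_T)$. Iterating from $t_{k+1}=0$ and using $N_T\le t_3+Y$ proves the claim.

\emph{Part 2.} Let $\bar x_t$ be the conditional expectation of firm 1's reward vector given the past, and let $\bar\sigma_t=\sum_{s\le t}\bar x_s$. By Azuma's inequality, $Z=\max_{a,\,t\le T}|\sigma_t(a)-\bar\sigma_t(a)|$ has mean $O(\sqrt{T\ln(kT)})$. Let $S_t$ be the set of firm 1's undominated prices after round $t-1$. Every $a\in S_t$ satisfies $\bar\sigma_t(a)\ge\max\bar\sigma_t-s$, where $s=\Gamma_T+2Z+1$. Let $y_t$ be the probability that the common mixed strategy assigns to prices outside $S_t$. Then $\E\sum_ty_t\le k\Gamma_T$.

Now let $t_P\le T$ be the last round with $\max S_t\ge P$, and $t_{k+1}=0$. Put $v_P=\max\bar\sigma_{t_P}$ and $Y_P=\sum_{t_{P+1}<t\le t_P}y_t$. For $t>t_{P+1}$, firm 2 posts above $P$ with probability at most $y_t$. So \eqref{eq:undercut} gives $\kappa\bar x_t(P-1)\ge2\bar x_t(P)-y_t$. If $t_P>t_{P+1}$, then $P\in S_{t_P}$, and summing over rounds gives
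\[
\kappa v_P\ge\kappa\bar\sigma_{t_P}(P-1)\ge2\bar\sigma_{t_P}(P)-\bar\sigma_{t_{P+1}}(P)-Y_P\ge2(v_P-s)-v_{P+1}-Y_P .
\]
Therefore $(P-2)v_P\le(P-1)v_{P+1}+k(Y_P+2s)$, which is also true if $t_P=t_{P+1}$. These inequalities telescope to $v_3\le k\sum_ty_t+2k^2s$. Finally, $v_3\ge t_3\pi_1/2$ and $\E N_T\le\E t_3+2\E\sum_ty_t$.
\end{proof}

\subsection{No-regret algorithms that follow the cycle}\label{app:bandit}

\begin{proof}[Proof of \cref{thm:regret}]
We prove part 2 first. Consider a firm with $k'\le k$ actions, and let $a_t^*$ be its prices in \cref{prop:path}. In round $t$ it explores a uniformly random action with probability $\epsilon_t=t^{-1/4}$. It uses the unbiased estimates
\[
\hat x_t(a)=1-\frac{k'}{\epsilon_t}\bigl(1-x_t(a)\bigr)\,\mathbf 1[\text{it explores }a\text{ in round }t],\qquad\hat\sigma_t=\sum_{s\le t}\hat x_s .
\]
Put $\theta_t=4kt^{3/4}\sqrt{\ln(kt)}$ and $C'=C+4$. By Azuma's inequality, $\|\hat\sigma_t-\sigma_t\|_\infty\le\theta_t$ except with probability at most $(kt)^{-6}$, in every environment. After round $t$ the firm tests whether
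\[
\max\hat\sigma_t-\hat\sigma_t(a_{t+1}^*)\le C'\theta_t\qquad\text{and}\qquad\max\hat\sigma_t-\sum_{s\le t}x_s(a_s)\le C'\theta_t .
\]
When not exploring, it plays $a_t^*$ until a test fails or the sequence ends. From then on it samples from $q_t(a)\propto\exp(\eta_t\hat\sigma_{t-1}(a))$, with $\eta_t=t^{-1/2}$.

\emph{Mean-based property.} Let $\gamma_t=(C'+3)\theta_t/t$. If $a$ is dominated and the estimates are accurate, then $\max\hat\sigma_t-\hat\sigma_t(a)>(C'+1)\theta_t$. So $a$ is not played as part of the sequence, and $q_{t+1}(a)\le\exp(-\eta_{t+1}\theta_t)\le t^{-1/4}$. The probability in the definition is at most $(kt)^{-6}+2t^{-1/4}\le\gamma_t$.

\emph{Regret.} We use the usual potential
\[
\Phi_t=\frac1{\eta_{t+1}}\ln\Bigl(\frac1{k'}\sum_a e^{\eta_{t+1}\hat\sigma_t(a)}\Bigr),\qquad
\max\hat\sigma_t-\frac{\ln k}{\eta_{t+1}}\le\Phi_t\le\max\hat\sigma_t .
\]
This expression is nondecreasing in the learning rate, and $\hat x_t\le1$. Hence
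\[
\Phi_t-\Phi_{t-1}\le\langle q_t,\hat x_t\rangle+\frac{\eta_t}2\langle q_t,(1-\hat x_t)^2\rangle .
\]
The right side has conditional mean at most $\langle q_t,x_t\rangle+k\eta_t/\epsilon_t$. Fix a horizon $T$, and let $\tau\le T$ be the last round before the switch. It is a stopping time. The second test gives $\Phi_\tau\le\sum_{s\le\tau}x_s(a_s)+C'\theta_T+1$. Summing over $t>\tau$ bounds the expected regret by
\[
C'\theta_T+1+\frac{\ln k}{\eta_{T+1}}+\sum_{t\le T}\Bigl(\epsilon_t+\frac{k\eta_t}{\epsilon_t}\Bigr)=O(\theta_T)=o(T).
\]

\emph{Joint play.} By Hoeffding's inequality, some firm explores in more than $\theta_t$ of the first $t$ rounds with probability at most $(kt)^{-6}$. So with probability at least $1-1/k$, this happens for no $t$ and all estimates are always accurate. On this event, as long as no firm has switched, all cumulative rewards are within $\theta_t$ of their values along the sequence. By \cref{prop:path} and \cref{lem:regret}, both tested quantities are at most $Ck+4\theta_t\le C'\theta_t$. By induction, no firm switches before the sequence ends. Round $t$ then follows the sequence unless a firm explores, which has probability at most $3t^{-1/4}$.

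For part 1, omit exploration, take $\hat x_t=x_t$, and use the threshold $Ck$ in both tests. The firms follow the whole sequence. In any environment, a dominated action has conditional probability at most $\exp(-\gamma_tt/\sqrt{t+1})\le t^{-1/2}\le\gamma_t$. The same potential gives regret $O(k+\sqrt T\ln k)$.
\end{proof}

\end{document}
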